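# The Sharp Order of the Bias Caused by Inexact Proximal Points in Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin samplers for non-smooth Bayesian imaging models often compute proximal points by an inner iteration that is stopped at a tolerance $\epsilon$. For strongly log-concave targets, the resulting Wasserstein bias is known to be $O(\sqrt\epsilon)$. We determine when this order is correct and what replaces it otherwise. For every non-affine Lipschitz convex regularizer, the worst-case additional bias in $\mathcal W_1$ is comparable to the mean diameter of the $\epsilon$-subdifferential. For every convex regularizer, the order $\sqrt\epsilon$ is attained in $\mathcal W_1$ and $\mathcal W_2$ exactly when the Alexandrov Hessian is nonzero on a set of positive measure. For non-affine polyhedral regularizers the exact order in both metrics is $\epsilon\log(1/\epsilon)$. For isotropic total variation, a single dual proximal gradient step per sample, with or without warm start, causes an additional $\mathcal W_2$ bias of only $O(\gamma\sqrt d)$ at step size $\gamma$ in dimension $d$.

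**Keywords.** Langevin sampling, inexact proximal points, $\epsilon$-subdifferential, total variation

**MSC codes.** 65C05, 65C40, 90C25

## 1 Introduction

Bayesian imaging models often combine a smooth likelihood with a convex, non-smooth prior such as total variation (TV). The posterior then has the form $\mu^*\propto e^{-F-G}$, and its uncertainty is assessed by sampling. The proximal gradient Langevin algorithm (PGLA) alternates a gradient step in $F$, the addition of Gaussian noise, and a proximal step in $G$. For many priors the last step needs an inner iteration, and one has to decide how early to stop it.

Ehrhardt, Kuger and Schönlieb [6] studied this question for proximal points of accuracy $\epsilon$. Let $F$ be $\lambda$-strongly convex and $L$-smooth, and let $\gamma\le1/L$ be the step size. They proved [6, Theorem 3.14] that the law of the $K$-th iterate satisfies
$$\mathcal W_2^2(\mu^K,\mu^*)\le(1-\lambda\gamma)^K\mathcal W_2^2(\mu^0,\mu^*)+\frac{\gamma\tilde C}{\lambda}+\frac{2\epsilon}{\lambda},\tag{1.1}$$
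provided that $e^{-F-G}\in W^{1,1}_{\rm loc}$ and $\tilde C=2Ld+\int|\nabla G|^2d\mu^*<\infty$. To reach distance $\vartheta$, this asks for $\gamma$ and $\epsilon$ of order $\vartheta^2$. Their experiments suggest that much cruder proximal points often suffice. We show that the true dependence on $\epsilon$ is decided by the geometry of $G$.

Section 2 describes the algorithm and its worst-case bias. Section 3 proves upper and lower bounds for general convex $G$. Section 4 gives $\mathcal W_2$ bounds with explicit dimension dependence for imaging priors.

### 1.1 Related Work

The analysis of exact PGLA by convex optimization is due to Durmus, Majewski and Miasojedow [5] and Salim and Richtárik [15]. Discretization bounds for Langevin algorithms have since been improved to first order in $\gamma$. Pedrotti and Whalley [13] did so for smooth potentials. Xin and Zhang [16, 17, 18] did so, up to logarithms, for the Moreau–Yosida algorithm (MYULA) with Lipschitz $G$ and exact proximal points.

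Inexact gradients or proximal points are treated in [1, 4, 9, 14, 19], through uniform or mean-square bounds on the error. Such information cannot improve on $\sqrt\epsilon$ here. Already for $G(x)=|x|$, the admissible drift error is $\min\{2,\epsilon/|x|\}$, whose $L^2$ norm has order $\sqrt\epsilon$. Cai, Li and Zhang [2] allow a fixed number of inner iterations, with an error estimate that decays in that number. Habring, Holler and Pock [10] avoid the inner iteration by taking subgradient steps.

That noise makes a dynamics stable under drift errors which are small only in weak norms is a known principle; see [8, 21]. The corrector in Section 4 follows this principle. Correctors are also used in [13, 17] for discretization errors.

### 1.2 Contributions

Our upper bounds allow the errors to depend on the whole past, so they cover warm starts and adversarial choices.

1. For every convex $G$, including hard constraints, we bound the additional bias from above and below by integrals of $\operatorname{diam}\partial_\epsilon G$ (Theorems 3.6 and 3.7). For non-affine Lipschitz $G$, the bounds match in $\mathcal W_1$.
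2. The last term of (1.1) has the correct order if and only if the Alexandrov Hessian of $G$ is nonzero on a set of positive measure (Theorem 3.8).
3. For polyhedral $G$, such as wavelet $\ell_1$ priors and anisotropic TV, and $F\in C^2$, we improve (1.1) to
$$\mathcal W_2(\mu^K,\mu^*)\le(1-\lambda\gamma)^K\mathcal W_2(\mu^0,\mu^*)+C\gamma\log^2\frac1\gamma+C\epsilon\log\frac e\epsilon\tag{1.2}$$
(Corollary 4.7). The order in $\epsilon$, including the logarithm, is optimal for every non-affine $G$ in this class.
4. For isotropic TV, an accuracy certificate alone cannot guarantee more than $\sqrt\epsilon$. With the usual dual solver, however, (1.2) holds without its last term for any positive number of inner iterations.

The $\gamma$-term in (1.2) is obtained by transferring the MYULA estimate of [18]. Only Corollary 4.7 uses that estimate.

## 2 Langevin Sampling with Inexact Proximal Points

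### 2.1 Problem Formulation

The following assumption is in force throughout.

**Assumption 2.1.** $F:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex with $\lambda>0$, and $\nabla F$ is $L$-Lipschitz. $G$ is proper, convex and lower semicontinuous, and $\Omega=\operatorname{int}\operatorname{dom}G$ is nonempty. The step size satisfies $0<\gamma\le1/L$.

The target $\mu^*=Z^{-1}e^{-F-G}$ is bounded by a multiple of a Gaussian density. The map $T=I-\gamma\nabla F$ is $q$-Lipschitz with $q=1-\lambda\gamma$. Let
$$G^\gamma(x)=\min_w\Big\{G(w)+\frac{|w-x|^2}{2\gamma}\Big\},\qquad\mu^*_\gamma=Z_\gamma^{-1}e^{-F-G^\gamma},\qquad\tau_\gamma=\gamma Ld+\log\frac{Z_\gamma}Z.$$
Since $G^\gamma\uparrow G$ as $\gamma\downarrow0$, we have $\gamma Ld\le\tau_\gamma\to0$. Recall that $\operatorname{prox}_{\gamma G}=I-\gamma\nabla G^\gamma$ is nonexpansive, and that $|\nabla G^\gamma(x)|\le|p|$ for every $p\in\partial G(x)$.

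### 2.2 The Notion of Inexactness

The $\epsilon$-subdifferential is
$$\partial_\epsilon G(x)=\{p:\ G(w)\ge G(x)+\langle p,w-x\rangle-\epsilon\ \text{ for all }w\}.$$
As in [6], $x$ is an $\epsilon$-approximation of $\operatorname{prox}_{\gamma G}(u)$ if $(u-x)/\gamma\in\partial_\epsilon G(x)$. A duality gap of at most $\epsilon$ certifies this [6, Lemma 3.6]. We measure the freedom that this condition leaves by
$$h_\epsilon(x)=\operatorname{diam}\partial_\epsilon G(x),\qquad h^\gamma_\epsilon(x)=\operatorname{diam}\partial_\epsilon G^\gamma(x).$$

**Example 2.2.** In one dimension, $G(x)=x^2/2$ gives $h_\epsilon=2\sqrt{2\epsilon}$, while $G(x)=|x|$ gives $h_\epsilon(x)=\min\{2,\epsilon/|x|\}$. The averages under $\mu^*$ have orders $\sqrt\epsilon$ and $\epsilon\log(1/\epsilon)$.

Taking the Moreau envelope of an affine minorant shows that, for $p\in\partial_\epsilon G(x)$ and all $w$,
$$G^\gamma(w)\ge G(x)+\langle p,w-x\rangle-\tfrac\gamma2|p|^2-\epsilon.\tag{2.1}$$
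In particular, if $G$ is $M$-Lipschitz, then $G-G^\gamma\le\gamma M^2/2$ and $\tau_\gamma\le\gamma(Ld+M^2/2)$.

### 2.3 The Sampling Scheme

A *run* is a process $(X^k)$, adapted to a filtration $(\mathcal F_k)$, with $\mathbb E|X^0|^2<\infty$ and
$$U^k=T(X^k)+\sqrt{2\gamma}\,\xi^k,\qquad X^{k+1}=U^k-\gamma Y^k.$$
Here $\xi^k\sim\mathrm N(0,I_d)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It is an *$\epsilon$-run* if $Y^k\in\partial_\epsilon G(X^{k+1})$ for all $k$. This includes the algorithm of [6] with fixed step size and $\epsilon_k\le\epsilon$.

Bars denote the exact run, that is, the $0$-run with the same initial point and the same noise. We write $\mu^k,\bar\mu^k,\rho^k$ for the laws of $X^k,\bar X^k,U^k$, and set
$$D^k=X^k-\bar X^k,\qquad\tilde D^k=U^k-\bar U^k=T(X^k)-T(\bar X^k).$$
In an $\epsilon$-run, adding the two subgradient inequalities gives $\langle Y^k-\bar Y^k,D^{k+1}\rangle\ge-\epsilon$. Hence, almost surely,
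$$|D^{k+1}|^2\le|\tilde D^k|^2+2\gamma\epsilon,\qquad|\tilde D^k|\le q|D^k|,\qquad|D^k|^2\le2\epsilon/\lambda.\tag{2.2}$$
In particular all iterates have finite second moments. For $p\in\{1,2\}$, the worst-case additional bias is
$$\mathcal B_p(\gamma,\epsilon)=\sup_{\epsilon\text{-runs}}\limsup_{K\to\infty}\mathcal W_p(\mu^K,\bar\mu^K),\qquad\mathcal B_p(\epsilon)=\limsup_{\gamma\to0}\mathcal B_p(\gamma,\epsilon).$$

## 3 Convergence Theory

We first show that the laws $\rho^k$ are on average close to $\mu^*_\gamma$ in relative entropy. This controls how often a run visits the places where large errors are permitted. We then study $h_\epsilon$ and prove the main theorems.

### 3.1 Entropy Estimates in the Wasserstein Space

**Lemma 3.1.** Every $\epsilon$-run satisfies
$$2\gamma\operatorname{KL}(\rho^k,\mu^*_\gamma)+\mathcal W_2^2(\mu^{k+1},\mu^*)\le q\,\mathcal W_2^2(\mu^k,\mu^*)+2\gamma(\epsilon+\tau_\gamma).$$

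*Proof.* We follow [5, 6], but keep the Moreau envelope in the proximal step. Put $\mathcal H(\mu)=\int\mu\log\mu$, $\nu=T_\#\mu^k$ and $W(\mu)=\mathcal W_2^2(\mu,\mu^*)$. Lemmata 3, 5 and 28 of [5], restated as [6, Lemmata 3.11–3.13], do not involve $G$ and hold for any reference measure with finite entropy and second moment. They give
$$\begin{aligned}
2\gamma\textstyle\int F\,d(\nu-\mu^*)&\le qW(\mu^k)-W(\nu),\\
2\gamma\textstyle\int F\,d(\rho^k-\nu)&\le2\gamma^2Ld,\\
2\gamma(\mathcal H(\rho^k)-\mathcal H(\mu^*))&\le W(\nu)-W(\rho^k).
\end{aligned}$$
Since $G^\gamma(U^k)\le G(X^{k+1})+\frac\gamma2|Y^k|^2$, every $w$ satisfies
$$\begin{aligned}|X^{k+1}-w|^2&=|U^k-w|^2-\gamma^2|Y^k|^2+2\gamma\langle Y^k,w-X^{k+1}\rangle\\&\le|U^k-w|^2+2\gamma\big(G(w)-G^\gamma(U^k)+\epsilon\big).\end{aligned}$$
Coupling $w\sim\mu^*$ optimally with $U^k$ gives
$$2\gamma\Big(\int G^\gamma d\rho^k-\int G\,d\mu^*\Big)\le W(\rho^k)-W(\mu^{k+1})+2\gamma\epsilon.$$
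Add the four inequalities. Their left sides sum to $2\gamma\big(\operatorname{KL}(\rho^k,\mu^*_\gamma)-\log(Z_\gamma/Z)\big)$. ∎

**Remark 3.2.** Dropping the entropy gives (1.1) with $2\tau_\gamma$ in place of $\gamma\tilde C$. Applying this to the exact run shows that $\mathcal B_p(\epsilon)$ is unchanged if $\bar\mu^K$ is replaced by $\mu^*$ in its definition.

Under the additional assumptions of (1.1), one has $2\tau_\gamma\le\gamma\tilde C$. Indeed, let $S$ be the optimal map from $\mu^*$ to $\mu^*_\gamma$. The saddle point inequality of [15], restated in [6, Lemma 3.1], reads
$$\mathcal H(\mu^*_\gamma)-\mathcal H(\mu^*)+\int F\,d(\mu^*_\gamma-\mu^*)\ge-\int\langle\nabla G(x),S(x)-x\rangle\,d\mu^*.$$
Adding the integral of (2.1) with $w=S(x)$ and $\epsilon=0$ gives $\log(Z_\gamma/Z)\le\frac\gamma2\int|\nabla G|^2d\mu^*$.

The next lemma has an error that is linear in the entropy. Pinsker's inequality would give its square root, which is too large for our purpose.

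**Lemma 3.3.** For every probability measure $\rho$ and Borel function $0\le\phi\le1$,
$$\tfrac12\int\phi\,d\mu^*-\operatorname{KL}(\rho,\mu^*_\gamma)-\tau_\gamma\le\int\phi\,d\rho\le2\int\phi\,d\mu^*+\operatorname{KL}(\rho,\mu^*_\gamma)+2\tau_\gamma.$$

*Proof.* The Donsker–Varadhan inequality gives $\pm\int\phi\,d\rho\le\operatorname{KL}(\rho,\mu^*_\gamma)+\log\int e^{\pm\phi}d\mu^*_\gamma$. Use $e^\phi\le1+2\phi$ and $e^{-\phi}\le1-\phi/2$. Finally, $\mu^*_\gamma\ge(Z/Z_\gamma)\mu^*$ implies $|\int\phi\,d(\mu^*_\gamma-\mu^*)|\le1-Z/Z_\gamma\le\tau_\gamma$. ∎

### 3.2 Auxiliary Results on $\epsilon$-Subdifferentials

For $x\in\Omega$, the set $\partial_\epsilon G(x)$ is nonempty, convex and compact, and is bounded locally uniformly in $x$. Its support function is [20, Section 2.4]
$$\max_{p\in\partial_\epsilon G(x)}\langle p,v\rangle=\inf_{t>0}\frac{G(x+tv)-G(x)+\epsilon}t.\tag{3.1}$$
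By Alexandrov's theorem, $G$ has a second-order Taylor expansion at almost every point of $\Omega$. We denote its Hessian by $\nabla^2G$. The limit used in part (e) below goes back to [12].

**Lemma 3.4.** Let $x\in\Omega$, $u\in\mathbb R^d$ and $\epsilon\ge0$.

(a) $h_{2\epsilon}(x)\le2h_\epsilon(x)$.

(b) If $y\in\partial_\epsilon G(u-\gamma y)$, then $y\in\partial_\epsilon G^\gamma(u)$.

(c) $\partial_\epsilon G^\gamma(x)\subset\partial_{\epsilon+G(x)-G^\gamma(x)}G(x)$, and $\limsup_{\gamma\to0}h^\gamma_\epsilon(x)\le h_\epsilon(x)$.

(d) If $G$ is affine on the ball of radius $t$ about $x$, then $|p-\nabla G(x)|\le\epsilon/t$ for all $p\in\partial_\epsilon G(x)$.

(e) Suppose that $\nabla^2G(x)$ exists. As $\epsilon\to0$, the ratio $h_\epsilon(x)/\sqrt\epsilon$ tends to zero if $\nabla^2G(x)=0$, and has a positive lower limit otherwise.

*Proof.* For (a), fix $p_0\in\partial G(x)$. The map $p\mapsto(p+p_0)/2$ sends $\partial_{2\epsilon}G(x)$ into $\partial_\epsilon G(x)$.

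For (b), inequality (2.1) gives
$$G^\gamma(w)\ge G(u-\gamma y)+\tfrac\gamma2|y|^2+\langle y,w-u\rangle-\epsilon\ge G^\gamma(u)+\langle y,w-u\rangle-\epsilon.$$

The inclusion in (c) follows from $G\ge G^\gamma$. The limit follows because the compact sets $\partial_{\epsilon'}G(x)$ decrease to $\partial_\epsilon G(x)$ as $\epsilon'\downarrow\epsilon$. Part (d) follows from (3.1).

For (e), put $\kappa=\langle\nabla^2G(x)v,v\rangle$ and substitute $t=\sqrt\epsilon s$ in (3.1). This gives
$$\epsilon^{-1/2}\max_{p\in\partial_\epsilon G(x)}\langle p-\nabla G(x),v\rangle=\inf_{s>0}\{g_\epsilon(s)+1/s\},$$
where $g_\epsilon$ is nonnegative, nondecreasing, and converges locally uniformly to $\kappa s/2$. The infimum therefore tends to $\sqrt{2\kappa}$. The diameter of a set lies between the maximum and the sum of its coordinate widths, which proves the claim. ∎

We call $G$ *piecewise affine* if its domain is a finite union of convex sets on each of which it is affine. We call it *polyhedral* if it is the maximum of finitely many affine functions. A polyhedral function plus the indicator of any closed convex set is piecewise affine.

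**Lemma 3.5.** The following bounds hold for small $\epsilon>0$, with $c,C>0$ and $A$ independent of $\epsilon$.

(a) If $\nabla^2G\ne0$ on a set of positive measure, then $\int_Ah_\epsilon\,d\mu^*\ge c\sqrt\epsilon$ for some compact $A\subset\Omega$.

(b) If $G$ is not affine on $\Omega$, then $\int_Ah_\epsilon\,d\mu^*\ge c\,\epsilon\log(1/\epsilon)$ for some compact $A\subset\Omega$.

(c) If $G$ is piecewise affine, then $\int\min\{1,h_\epsilon\}\,d\mu^*\le C\epsilon\log(1/\epsilon)$.

*Proof.* Part (a) follows from Lemma 3.4(e) and Fatou's lemma.

For (b), choose a segment in $\Omega$ on which $G$ is not affine. By continuity the same holds on all nearby parallel segments, which we take to form a compact cylinder $A\subset\Omega$. Let $g$ be the restriction of $G$ to the line through one of them, with the segment parametrized by arclength as $[0,l]$. Its right derivative $g'$ is upper semicontinuous, and $g'(l)>g'(0)$. For small $\kappa>0$, the function $g'(t)-\kappa t$ thus attains its maximum over $[0,l]$ at some $t_0>0$. Hence
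$$g'(t_0)-g'(t_0-s)\ge\kappa s\qquad(0<s\le t_0).$$
At $t=t_0-s$, the quantity $(g(t+s')-g(t)+\epsilon)/s'-g'(t)$ is at least $\epsilon/(2s)$ for $s'\le2s$, and at least $\kappa s/2$ for $s'>2s$. By (3.1), $h_\epsilon\ge\epsilon/(2s)$ at this point whenever $\sqrt{\epsilon/\kappa}\le s\le t_0$. The integral of $h_\epsilon$ over the segment, divided by $\epsilon\log(1/\epsilon)$, therefore has lower limit at least $1/4$. Apply Fatou's lemma across the segments, and use that the density of $\mu^*$ is bounded below on $A$.

For (c), let $P$ be one of the convex pieces. If $x\in P$ and the ball of radius $t$ about $x$ is not contained in $P$, then one of the points $x\pm\sqrt d\,te_j$ lies outside $P$. For fixed $j$, such $x$ occupy length at most $2\sqrt d\,t$ on each line parallel to $e_j$. By the Gaussian bound on $\mu^*$, their measure is at most $Ct$. Lemma 3.4(d) now gives $\mu^*(h_\epsilon>y)\le\min\{1,C\epsilon/y\}$. Integrate over $y\in(0,1)$. ∎

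### 3.3 Nonasymptotic Bounds and Asymptotic Orders

**Theorem 3.6 (Upper bound).** Let $\epsilon,a>0$. Every $\epsilon$-run satisfies
$$\mathbb E|D^K|\le R_K:=\frac\epsilon a+\frac2\lambda\int\min\{a,h^\gamma_\epsilon\}\,d\mu^*+\frac a\lambda(\epsilon+3\tau_\gamma)+\frac a2q^K\mathcal W_2^2(\mu^0,\mu^*).$$
Consequently $\mathcal W_1(\mu^K,\bar\mu^K)\le R_K$ and $\mathcal W_2^2(\mu^K,\bar\mu^K)\le\sqrt{2\epsilon/\lambda}\,R_K$.

*Proof.* Put $\delta=\epsilon/a$ and $N=\max\{|\tilde D^k|,\delta\}$. By (2.2),
$$|D^{k+1}|\le(N^2+2\gamma\epsilon)^{1/2}\le N+\gamma a.$$
By Lemma 3.4(b), both $Y^k$ and $\nabla G^\gamma(U^k)$ lie in $\partial_\epsilon G^\gamma(U^k)$. Nonexpansiveness of the proximal map therefore also gives $|D^{k+1}|\le N+\gamma h^\gamma_\epsilon(U^k)$. With $\phi=\min\{1,h^\gamma_\epsilon/a\}$, the two bounds imply
$$(|D^{k+1}|-\delta)_+\le q\,(|D^k|-\delta)_++\gamma a\,\phi(U^k).$$
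Iterating from $D^0=0$ and applying Lemma 3.3, we obtain
$$\mathbb E|D^K|\le\delta+a\gamma\sum_{k<K}q^{K-1-k}\Big(2\int\phi\,d\mu^*+2\tau_\gamma+\operatorname{KL}(\rho^k,\mu^*_\gamma)\Big).$$
The weights $\gamma q^{K-1-k}$ sum to at most $1/\lambda$, and Lemma 3.1 telescopes to
$$\gamma\sum_{k<K}q^{K-1-k}\operatorname{KL}(\rho^k,\mu^*_\gamma)\le\tfrac12q^K\mathcal W_2^2(\mu^0,\mu^*)+\frac{\epsilon+\tau_\gamma}\lambda.$$
This proves the first claim. The $\mathcal W_2$ bound follows from the last inequality in (2.2). ∎

**Theorem 3.7 (Lower bound).** Let $A\subset\Omega$ be compact, or let $G$ be Lipschitz and $A=\mathbb R^d$. There are $c,C>0$, depending only on $F,G,A$, such that for $0<\epsilon\le1$ and $\tau_\gamma\le c\epsilon$,
$$\mathcal B_1(\gamma,\epsilon)\ge c\int_Ah_\epsilon\,d\mu^*-C\epsilon.$$

*Proof.* Put $J=\int_Ah_{\epsilon/2}\,d\mu^*$. By Lemma 3.4(a), it suffices to prove $\mathcal B_1\ge cJ$ when $J\ge C_0\epsilon$, for a large constant $C_0$. By decreasing $c$, we may assume that $\tau_\gamma\le\epsilon$ and that $\gamma/\epsilon$ is below any fixed threshold. Choose $M$ such that $G$ is $M$-Lipschitz on a neighbourhood of $A$ and $|p|\le M$ for all $p\in\partial_1G(x)$, $x\in A$.

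*Step 1: choice of the errors.* Let $\bar y=\nabla G^\gamma$. By (2.1) and Lemma 3.4(c), $\bar y(u)\in\partial_{\epsilon/2}G(u)$ on $A$. For $v\in\{\pm e_1,\dots,\pm e_d\}$ and $u\in A$, let $y_v(u)$ be a Borel choice of maximizer of $\langle\cdot,v\rangle$ over $\partial_{\epsilon/2}G(u)$. Outside $A$, set $y_v=\bar y$.

Moving the base point from $u\in A$ to $u-\gamma y_v(u)$ increases the tolerance by at most $2\gamma M^2\le\epsilon/2$. Thus $Y^k=y_v(U^k)$ defines an $\epsilon$-run. The errors $b_v=y_v-\bar y$ satisfy
$$0\le\langle b_v,v\rangle\le|b_v|\le1_Ah_{\epsilon/2}\le2M,\qquad\sum_v\langle b_v,v\rangle\ge1_Ah_{\epsilon/2},$$
because on $A$ the last sum is the sum of the coordinate widths. Fix $v$ such that $b=b_v$ satisfies $\int\langle b,v\rangle\,d\mu^*\ge J/(2d)$.

*Step 2: stationary laws.* Define
$$Qf(x)=\mathbb Ef(T(x)+\sqrt{2\gamma}\,\xi),\quad Pf(u)=Qf(u-\gamma y_v(u)),\quad\bar Pf(u)=Qf(u-\gamma\bar y(u)).$$
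Then $P$ and $\bar P$ are the kernels of $U^k$ and $\bar U^k$. Both are Gaussian with covariance $2\gamma I$ and mean of norm at most $q|u|+C$. Harris' theorem [11], with Lyapunov function $|u|^2$, gives invariant laws $\rho$ and $\bar\rho$ with finite second moments.

Start the run at $X^0=U-\gamma y_v(U)$ with $U\sim\rho$. Then $\rho^k=\rho$ and $\mu^k=\mu^0$ for all $k$, while the law of $\bar U^k$ tends to $\bar\rho$ in $\mathcal W_2$ by contraction. Since $Q$ is nonexpansive in $\mathcal W_1$,
$$W:=\mathcal W_1(\rho,\bar\rho)\le\mathcal B_1(\gamma,\epsilon).$$
Lemma 3.1 gives $\operatorname{KL}(\rho,\mu^*_\gamma)\le2\epsilon$. Apply Lemma 3.3 to $|b|/(2M)$ and $\langle b,v\rangle/(2M)$. For large $C_0$, this yields
$$\int|b|\,d\rho\le3J,\qquad\int\langle b,v\rangle\,d\rho\ge\frac J{5d}.\tag{3.2}$$
With $\sigma=\rho-\bar\rho$, invariance gives
$$\sigma(\bar Pf-f)=\rho(\bar Pf-Pf).\tag{3.3}$$

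*Step 3: a total variation estimate.* We use the following result of [7]. Consider $j$ steps, each consisting of a nonexpansive map followed by the addition of $\mathrm N(0,2\gamma I)$ noise. The laws obtained from starting points $x,x'$ then have relative entropy at most $|x-x'|^2/(4j\gamma)$.

By Pinsker's inequality, $Q\bar P^{j-1}f$ and $\bar P^jf$ are thus $(2j\gamma)^{-1/2}$-Lipschitz whenever $|f|\le1$. Sum (3.3) over the test functions $f,\bar Pf,\dots,\bar P^{n-1}f$. With $t=\sqrt{2n\gamma}$, we get
$$\|\sigma\|:=\sup_{|f|\le1}\sigma(f)\le\frac Wt+\sum_{j=1}^n\frac\gamma{\sqrt{2j\gamma}}\int|b|\,d\rho\le\frac Wt+3tJ.\tag{3.4}$$

*Step 4: a test function.* If $A=\mathbb R^d$, let $\chi=\langle v,\cdot\rangle$. Otherwise choose $\chi\in C_c^\infty(\Omega)$ equal to $\langle v,\cdot\rangle$ near $A$. We have $Q\chi=(e^{\gamma\Delta}\chi)\circ T$, and $\nabla e^{\gamma\Delta}\chi=v+O(\gamma)$ near $A$. Since $T-I$ is $\gamma L$-Lipschitz and $b$ vanishes outside $A$,
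$$\bar P\chi-P\chi=\gamma\langle b,v\rangle+O(\gamma^2|b|).$$

Moreover, $(\bar P\chi-\chi)/\gamma$ is the sum of a bounded function and a Lipschitz function, with constants independent of $\gamma$. If $A=\mathbb R^d$, it equals $-\langle v,\bar y\rangle-\langle v,\nabla F\circ\operatorname{prox}_{\gamma G}\rangle$. In the compact case, each of $e^{\gamma\Delta}\chi-\chi$, $\chi\circ T-\chi$ and $\chi\circ\operatorname{prox}_{\gamma G}-\chi$ is uniformly $O(\gamma)$. Indeed, for $\gamma L\le1/2$, both $T$ and $\operatorname{prox}_{\gamma G}$ move a point by $O(\gamma)$ whenever the point or its image lies in $\operatorname{supp}\chi$.

Inserting $f=\chi$ in (3.3) and using (3.2) and (3.4) gives
$$\frac J{5d}-C\gamma J\le C(\|\sigma\|+W)\le C(W/t+3tJ+W).$$
Choose $n$ so that $t\in[t_0,2t_0]$ for a sufficiently small constant $t_0$. For small $\gamma$, it follows that $W\ge cJ$. ∎

The two theorems determine the order of the bias. Below, $\asymp$ means comparability for small $\epsilon$, with constants depending on $F$ and $G$.

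**Theorem 3.8 (Order of the bias).**

(i) If $G$ is Lipschitz and not affine, there is $c>0$ such that, uniformly in $\gamma\le c\epsilon$,
$$\mathcal B_1(\gamma,\epsilon)\asymp\int\operatorname{diam}\partial_\epsilon G\,d\mu^*.$$

(ii) Let $p\in\{1,2\}$. If $\nabla^2G=0$ almost everywhere on $\Omega$, then $\mathcal B_p(\epsilon)=o(\sqrt\epsilon)$. Otherwise $\mathcal B_p(\epsilon)\asymp\sqrt\epsilon$.

(iii) If $G$ is not affine on $\Omega$, then $\mathcal B_2(\epsilon)\ge\mathcal B_1(\epsilon)\ge c\,\epsilon\log(1/\epsilon)$ for small $\epsilon$. If $G$ is also piecewise affine, then $\mathcal B_1(\epsilon)\asymp\epsilon\log(1/\epsilon)$.

*Proof.* All lower bounds follow from Theorem 3.7. The term $C\epsilon$ is negligible by Lemma 3.5(a) and (b).

For the upper bound in (i), Lemma 3.4(a) and (c) give $h^\gamma_\epsilon\le h_{2\epsilon}\le2h_\epsilon$. Apply Theorem 3.6 with $a=1$, and absorb the terms of order $\epsilon$ by Lemma 3.5(b).

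For general $G$, let $K\to\infty$ and then $\gamma\to0$ in Theorem 3.6. By Lemma 3.4(c) and the reverse Fatou lemma, both $\mathcal B_1(\epsilon)$ and $\mathcal B_2(\epsilon)^2/\sqrt{2\epsilon/\lambda}$ are at most
$$\frac\epsilon a+\frac2\lambda\int\min\{a,h_\epsilon\}\,d\mu^*+\frac{a\epsilon}\lambda.\tag{3.5}$$
Taking $a=1$ and using Lemma 3.5(c) completes (iii).

If $\nabla^2G=0$ almost everywhere, take $a=N\sqrt\epsilon$. By Lemma 3.4(e) and dominated convergence, (3.5) divided by $\sqrt\epsilon$ tends to $1/N$. Since $N$ is arbitrary, the first claim of (ii) follows. The remaining upper bound is (2.2). ∎

## 4 Results for Imaging Priors

For polyhedral $G$, Theorem 3.6 gives only order $\epsilon^{3/4}$ in $\mathcal W_2$, up to a logarithm. We now obtain the optimal order by a different argument, which also treats the dual solver for isotropic TV.

### 4.1 Block Regularizers and Their Inner Solvers

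**Assumption 4.1.** $G(x)=\sum_{i=1}^mH_i(B_ix)$, where each $H_i:\mathbb R^{r_i}\to\mathbb R$ is convex and $\beta$-Lipschitz, $r_i\le r$, and
$$B_iB_i^\top\succeq I,\qquad\sum_j\|B_iB_j^\top\|\le\Lambda.$$
We enlarge $\beta$ if necessary so that $\beta^2\ge L$.

Write $B$ for the stacked matrix and $H(w)=\sum_iH_i(w_i)$. The Schur test gives $\|B\|^2\le\Lambda$, so $G$ is $M$-Lipschitz with $M=\beta\sqrt{\Lambda m}$.

**Example 4.2.** Orthogonal wavelet $\ell_1$ priors have $r=\Lambda=1$. Anisotropic TV has $r=1$ and $\Lambda=8$. For isotropic TV, $B_i$ collects the forward differences at one pixel. Then $I\preceq B_iB_i^\top\preceq3I$ and each block overlaps at most seven blocks, so one can take $r=2$ and $\Lambda=21$. In all three cases $m\le2d$. Any Lipschitz convex $G$ is covered by $m=1$ and $B=I$.

We consider runs satisfying, for all $k$ and $i$,
$$Y^k=B^\top z^k,\qquad z^k_i\in\partial_\epsilon H_i(w^k_i)\quad\text{for some }w^k_i\text{ with }|w^k_i-B_iU^k|\le\delta.\tag{4.1}$$

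**Lemma 4.3.** Let Assumption 4.1 hold.

(a) Every $\epsilon$-run satisfies (4.1) with $\delta=\gamma\beta\Lambda$.

(b) Suppose that $Y^k=B^\top z^k$ and that each inner iteration ends with a dual proximal gradient step
$$z^k=\operatorname{prox}_{\eta H^*}\big(\tilde z+\eta B(U^k-\gamma B^\top\tilde z)\big),\qquad\eta\ge\frac1{\gamma\Lambda},\qquad\max_i|\tilde z_i|\le3\beta.\tag{4.2}$$
Then (4.1) holds with $\epsilon=0$ and $\delta=7\gamma\beta\Lambda$.

The conditions in (4.2) allow the usual step $\eta=1/(\gamma\|B\|^2)$. They allow $\tilde z$ to be zero, any earlier dual iterate, or an extrapolated point of the accelerated method.

*Proof.* Since $H$ is finite, $\partial_\epsilon G(x)=B^\top\partial_\epsilon H(Bx)$ [20, Section 2.8]. In (a), we may therefore take $w^k_i=B_iX^{k+1}$. All $\epsilon$-subgradients of $H_i$ have norm at most $\beta$, so $\gamma|B_iB^\top z^k|\le\gamma\beta\Lambda$.

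In (b), the optimality condition of the proximal step says that $z^k\in\partial H(w)$ for
$$w=B(U^k-\gamma B^\top\tilde z)+(\tilde z-z^k)/\eta.$$
Hence $|w_i-B_iU^k|\le3\gamma\beta\Lambda+4\gamma\beta\Lambda$. ∎

### 4.2 A First-Order Bound in $\mathcal W_2$

**Theorem 4.4.** Let Assumption 4.1 hold, and let a run satisfy (4.1) with $\delta\ge\gamma\beta\Lambda$. Suppose that either

(a) $\epsilon=0$, in which case we put $N=1$, or

(b) each $H_i$ is a maximum of at most $N$ affine functions, $0<\epsilon\le1$, and $\beta\delta\ge\epsilon\log(e/\epsilon)$.

Then, with $\tilde q=1-\lambda\gamma/4$ and a constant $C$ depending only on $r,\Lambda,N$,
$$\mathcal W_2^2(\mu^K,\bar\mu^K)\le\mathbb E|D^K|^2\le\frac{C\beta^4\delta^2}{\lambda^2}\Big(m+d+\tilde q^K\,\mathbb E[F(X^0)-\min F]\Big).$$

**Remark 4.5.** By Lemma 4.3(a), polyhedral blocks give
$$\mathcal B_2(\gamma,\epsilon)\le\frac{C\beta}\lambda\sqrt{m+d}\,\Big(\gamma\beta^2+\epsilon\log\frac e\epsilon\Big).$$
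Together with Theorem 3.8(iii), this shows that $\mathcal B_2(\epsilon)\asymp\epsilon\log(1/\epsilon)$ for every non-affine polyhedral $G$. Runs using (4.2) obey the same bound without the $\epsilon$-term, for arbitrary $H_i$.

Condition (4.1) permits tolerance $\epsilon$ in each block separately. In that class the factor $\sqrt{m+d}$ is optimal too. Take $F=|x|^2/2$, $G=\|x\|_1$, and $d$ independent copies of the one-dimensional run from Theorem 3.7, and use that $\mathcal W_2^2$ is additive on product measures.

For the proof we normalize the blocks. With $C_i=(B_iB_i^\top)^{1/2}$, replace $(B_i,H_i,z_i,w_i)$ by $(C_i^{-1}B_i,H_i\circ C_i,C_iz_i,C_i^{-1}w_i)$, and multiply $\beta$ and $\delta$ by $\sqrt\Lambda$. This preserves the hypotheses, so we may assume $B_iB_i^\top=I$. In this subsection, $C$ depends only on $r,\Lambda,N$. Define the local oscillation
$$o_i(y)=\operatorname{diam}\bigcup_{|w-y|\le2\delta}\partial_\epsilon H_i(w).$$
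It can be of order $\beta$, but only on a thin set. The next lemma constructs a small corrector whose decrease under the noise compensates for it.

**Lemma 4.6.** Under the hypotheses of Theorem 4.4, there are $C\beta\delta$-Lipschitz functions $\psi_i:\mathbb R^{r_i}\to[0,\delta/\Lambda]$ with
$$e^{\gamma\Delta}(\psi_i+\gamma o_i)\le\psi_i+C\gamma\beta^2\delta.$$

*Proof.* We drop the index $i$ and put $\Gamma=52N^2\beta\delta$. We first find a convex, $\Gamma$-Lipschitz function $\Psi\in C^{1,1}$ with
$$o\le\Delta\Psi+4\beta^2\delta\quad\text{almost everywhere}.\tag{4.3}$$

In case (a), take $\Psi(y)=52\delta\,\mathbb EH(y+2\delta\xi)$ with $\xi$ standard Gaussian. Fix $p_0\in\partial H(y)$ and put $\tilde H(x)=H(y+x)-H(y)-\langle p_0,x\rangle\ge0$. If $p\in\partial H(w)$ and $|w-y|\le2\delta$, convexity gives, for almost every $\xi$,
$$\langle\xi,\nabla\tilde H(2\delta\xi)\rangle\ge\frac{\tilde H(2\delta\xi)}{2\delta}\ge\big(\langle p-p_0,\xi\rangle-|p-p_0|\big)_+.$$
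Gaussian integration by parts and $\mathbb E(\xi_1-1)_+>1/13$ yield
$$\Delta\Psi(y)=26\,\mathbb E\langle\xi,\nabla\tilde H(2\delta\xi)\rangle\ge2|p-p_0|.$$
This proves (4.3).

In case (b), consider the at most $N^2$ hyperplanes on which two of the affine functions with different gradients agree. Let $t_j(y)$ be the signed distances to them, and put $t=\min_j|t_j(y)|$. We always have $o\le2\beta$. If $t>4\delta$, Lemma 3.4(d) gives $o(y)\le4\epsilon/t$. Let $\theta$ be an even $C^1$ function with
$$\theta''(s)=2\beta\,1_{|s|\le4\delta}+\frac{4\epsilon}{|s|}\,1_{4\delta<|s|\le1/\beta},$$
and put $\Psi=\sum_j\theta(t_j)$. Then $o\le\Delta\Psi+4\beta\epsilon$, which implies (4.3) because $\epsilon\le\beta\delta$. Also
$$|\theta'|\le8\beta\delta+4\epsilon\log_+\frac1{4\beta\delta}\le12\beta\delta,$$
so $\Psi$ is $\Gamma$-Lipschitz.

Now put $c_r=1+r/2$, define $s_0$ by $c_r\Gamma\sqrt{2rs_0}=\delta/\Lambda$, and set
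$$\psi=c_r\,e^{\gamma\Delta}(e^{s_0\Delta}\Psi-\Psi).$$
Jensen's inequality gives $\psi\ge0$. The Lipschitz bound on $\Psi$ shows that $\psi\le\delta/\Lambda$ and that $\psi$ is $2c_r\Gamma$-Lipschitz. Furthermore,
$$e^{\gamma\Delta}\psi-\psi=c_r\int_\gamma^{2\gamma}\big(e^{(s+s_0)\Delta}\Delta\Psi-e^{s\Delta}\Delta\Psi\big)\,ds.$$
By Gaussian integration by parts, the first integrand is at most $\Gamma\sqrt{r/(2s_0)}\le C\beta^2\delta$. Since $\Delta\Psi\ge0$, comparing heat kernels gives $e^{s\Delta}\Delta\Psi\ge(\gamma/s)^{r/2}e^{\gamma\Delta}\Delta\Psi$ for $s\ge\gamma$. Finally,
$$\int_1^2s^{-r/2}ds\ge\int_1^2(2-s)^{r/2}ds=1/c_r.$$
Thus $e^{\gamma\Delta}\psi-\psi\le C\gamma\beta^2\delta-\gamma e^{\gamma\Delta}\Delta\Psi$, and (4.3) completes the proof. ∎

*Proof of Theorem 4.4.* We use the Lyapunov function
$$V_k=\tfrac12|D^k|^2+\sum_i\big(|B_iD^k|+3\delta\big)\psi_i(B_iX^k).$$
With $R=\delta\sqrt m$, it satisfies $\frac12|D^k|^2\le V_k\le|D^k|^2+4R^2$. We omit the index $k$ and mark the index $k+1$ by a prime. Write $\bar Y=B^\top\bar z$ with $\bar z_i\in\partial H_i(B_i\bar X')$, and put
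$$\zeta=z-\bar z,\qquad n_i=|B_i\tilde D|+3\delta.$$
Then $D'=\tilde D-\gamma B^\top\zeta$, $|B_i(X'-U)|\le\gamma\beta\Lambda\le\delta$, and $|B_iD'|+\delta\le n_i$.

*Step 1: the proximal step.* We use a shifted monotonicity inequality of the kind used by Cépa [3]. Choose a unit vector $v_i$ with $\langle\zeta_i,v_i\rangle=-|\zeta_i|$, and choose $p_i\in\partial H_i(B_iX'+\delta v_i)$. Then $|p_i-z_i|\le o_i(B_iU)$. Monotonicity of $\partial H_i$ gives
$$0\le\langle p_i-\bar z_i,B_iD'+\delta v_i\rangle\le\langle\zeta_i,B_iD'\rangle-\delta|\zeta_i|+n_io_i(B_iU).$$
Since $\frac12|D'|^2\le\frac12|\tilde D|^2-\gamma\langle B^\top\zeta,D'\rangle$, we obtain
$$\tfrac12|D'|^2\le\tfrac12|\tilde D|^2-\gamma\delta\sum_i|\zeta_i|+\gamma\sum_in_io_i(B_iU).\tag{4.4}$$
Replacing the weights $|B_iD'|+3\delta$ in $V'$ by $n_i$ changes $V'$ by at most
$$\frac\delta\Lambda\,\gamma\sum_i|B_iB^\top\zeta|\le\gamma\delta\sum_j|\zeta_j|,$$
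which is cancelled by the negative term in (4.4). Using the Lipschitz bound on $\psi_i$ to replace $B_iX'$ by $B_iU$, we get the pathwise inequality
$$V'\le\tfrac12|\tilde D|^2+\sum_in_i\big[(\psi_i+\gamma o_i)(B_iU)+C\gamma\beta^2\delta\big].$$

*Step 2: the noise and the gradient step.* The weights $n_i$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the vector $B_iU$ has law $\mathrm N(B_iT(X),2\gamma I)$. Lemma 4.6 therefore gives
$$\mathbb E[V'|\mathcal F_k]\le\tfrac12|\tilde D|^2+\sum_in_i\big[\psi_i(B_iX)+C\gamma\beta\delta\big(\beta+|B_i\nabla F(X)|\big)\big].$$
We have $|\tilde D|^2\le q|D|^2$ and $|\tilde D-D|\le\gamma\beta^2|D|$. The Cauchy–Schwarz inequality and $\|B\|^2\le\Lambda$ then yield
$$\mathbb E[V'|\mathcal F_k]\le V-\frac{\lambda\gamma}2|D|^2+C\gamma(|D|+R)\big(\beta^2R+\beta\delta|\nabla F(X)|\big).$$
By Young's inequality, $V\le|D|^2+4R^2$ and $\lambda\le\beta^2$,
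$$\mathbb EV_{k+1}\le\tilde q\,\mathbb EV_k+\frac{C\gamma\beta^2\delta^2}\lambda\big(\beta^2m+\mathbb E|\nabla F(X^k)|^2\big).\tag{4.5}$$

*Step 3: the gradient moments.* Put $f_k=\mathbb E[F(X^k)-\min F]$ and $g=\nabla F(X^k)$. Smoothness of $F$, $\gamma L\le1$ and $|Y|\le M$ give
$$\begin{aligned}f_{k+1}&\le f_k-\gamma\,\mathbb E\langle g,g+Y\rangle+\tfrac\gamma2\mathbb E|g+Y|^2+\gamma Ld+\gamma L\sqrt{2\gamma d}\,M\\&\le f_k-\tfrac\gamma2\mathbb E|g|^2+\gamma(2Ld+M^2).\end{aligned}$$
Since $\mathbb E|g|^2\ge2\lambda f_k$, this implies $f_{k+1}+\frac\gamma4\mathbb E|g|^2\le\tilde qf_k+\gamma(2Ld+M^2)$. Hence
$$\gamma\sum_{k<K}\tilde q^{K-1-k}\,\mathbb E|\nabla F(X^k)|^2\le4\tilde q^Kf_0+\frac{C\beta^2(m+d)}\lambda.$$
Iterating (4.5) from $V_0\le4R^2$ and using $\lambda\le\beta^2$ proves the theorem. ∎

### 4.3 Distance to the Target

We use the following form of the estimate of Xin and Zhang, which combines [18, Theorem 3.4] with [16, Proposition 5.9]. Let $F\in C^2$ and let $G$ be $M$-Lipschitz. For $\alpha>0$, MYULA is the recursion
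$$\hat X^{k+1}=\hat X^k-\gamma\nabla(F+G^\alpha)(\hat X^k)+\sqrt{2\gamma}\,\xi^k.$$
Put $\ell=1+\log\big(e+(\lambda\gamma)^{-1}+(L+\alpha^{-1})/\lambda\big)$. There are $c,C>0$, depending only on $F$ and $M$, such that its invariant law $\hat\pi$ satisfies
$$\mathcal W_2(\hat\pi,\mu^*)\le C(\gamma\ell^2+\alpha)\qquad\text{whenever }\gamma\ell^2(1+\alpha^{-1})\le c.\tag{4.6}$$

**Corollary 4.7.** Let Assumption 4.1 hold and let $F\in C^2$. There are $\gamma_0,C>0$, depending only on the model and $\mu^0$, such that the following hold for all $\gamma\le\gamma_0$ and all $K$.

(i) If the $H_i$ are polyhedral and $0<\epsilon\le1$, every $\epsilon$-run satisfies (1.2).

(ii) For arbitrary $H_i$, every run using (4.2) satisfies
$$\mathcal W_2(\mu^K,\mu^*)\le q^K\mathcal W_2(\mu^0,\mu^*)+C\gamma\log^2(1/\gamma).$$

*Proof.* Exact PGLA is a $q$-contraction in $\mathcal W_2$. Let $\bar\mu^\infty$ be its invariant law. Take $\alpha=C_1\gamma\log^2(1/\gamma)$ with $C_1$ large. For small $\gamma$, the condition in (4.6) holds, and so do $\alpha\ge\gamma$ and $\gamma(L+\alpha^{-1})\le1$.

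Consider the auxiliary run with $Y^k=\nabla G^\alpha(U^k)$. Since $Y^k\in\partial G(U^k-\alpha Y^k)$, it satisfies (4.1) with $\epsilon=0$ and $\delta=\alpha\beta\Lambda$. By Theorem 4.4, its laws are asymptotically within $C\alpha$ of $\bar\mu^\infty$.

Its sequence $U^k$ follows the MYULA recursion up to an error of at most $\gamma^2LM$ per step, and $|X^{k+1}-U^k|\le\gamma M$. As MYULA is a $q$-contraction, the laws of the auxiliary run are also asymptotically within $\gamma M(1+L/\lambda)$ of $\hat\pi$. Therefore (4.6) gives $\mathcal W_2(\bar\mu^\infty,\mu^*)\le C\gamma\log^2(1/\gamma)$.

For any run, the triangle inequality and contraction give
$$\mathcal W_2(\mu^K,\mu^*)\le\mathcal W_2(\mu^K,\bar\mu^K)+q^K\mathcal W_2(\mu^0,\mu^*)+2\mathcal W_2(\bar\mu^\infty,\mu^*).$$
Bound the first term by Lemma 4.3 and Theorem 4.4. ∎

For a fixed isotropic TV model, one inner step per sample thus reaches distance $\vartheta$ with $O(\vartheta^{-1}\log^3(1/\vartheta))$ evaluations of $\nabla F$, $B$, $B^\top$ and pixelwise projections in total. The bound (1.1) asks for order $\vartheta^{-2}\log(1/\vartheta)$ outer iterations, each solved to a duality gap of order $\vartheta^2$.

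## 5 Conclusion

The worst-case effect of inexact proximal points is governed by the average size of the $\epsilon$-subdifferential. Unless $G$ is affine on its domain, the order lies between $\epsilon\log(1/\epsilon)$ and $\sqrt\epsilon$. Polyhedral regularizers attain the lower end, and regularizers with curvature on a set of positive measure attain the upper end. A final dual proximal gradient step gives more than the duality gap certifies, and makes the additional bias first order in the step size.

The results assume strong convexity of $F$ and a fixed step size. Between the two extreme cases, and for constrained piecewise affine $G$, we have not determined the exact order in $\mathcal W_2$. The $\sqrt d$ scaling is proved for the additional bias, but not for the discretization term in Corollary 4.7.
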